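# Tree-Structured Partitions for Testing Independence: An Exact Consistency Criterion and Optimal Detection Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies the test that grows a median-split tree, prunes it by penalized empirical mutual information, and declares independence when only the root survives. Gonzalez, Silva, Videla and Orchard gave sufficient conditions for its strong consistency over laws with a density. For a much smaller penalty, with base value $\lambda_n/n$, we obtain a necessary and sufficient condition over all Borel laws: $\lambda_n=o(n)$ and $\sum_n\sqrt{\lambda_n}\,e^{-\lambda_n}/n<\infty$. The resulting detection times are then shown to be optimal among all strongly consistent tests. In particular, one scheme attains the best tail exponent at every dependent law and detects weak dependence with mutual information $I$, in any unknown direction, after $(1+o(1))I^{-1}\log\log(1/I)$ samples. No strongly consistent test improves the constant $1$.

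## I. Introduction

A test of independence is strongly consistent if it almost surely makes finitely many errors as the sample grows. Gretton and Györfi [2] constructed such tests for arbitrary laws from fixed product partitions. This leaves the question of when the last error occurs.

Several lines of work bear on this question. Hoeffding [4] found the optimal error exponents on finite alphabets, and Lapidoth and Pfister [6] characterized them for independence. Tusnády [5] used finite partitions to reach these exponents on general spaces, under a sufficient condition on the hypotheses. For testing uniformity, Inglot and Ledwina [7] showed that a data-driven test can match the Neyman–Pearson test at slowly vanishing levels.

In sequential testing, Farrell [8] identified an iterated-logarithm cost for detecting a small parameter in a one-parameter family. Nonparametric sequential tests appear in [9]–[11]. For scalar variables, the guarantee of Henzi and Law [11, Remark 4] applies when the information on a fixed grid is of order $\log^2n/n$. Ramdas [12] recently obtained sharp stopping times in a different regime, where the alternative is fixed and the level tends to zero.

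Our starting point is the tree-structured partition (TSP) test of Gonzalez *et al.* [1], which builds on [3]. Their main theorem [1, Th. 3] gives strong consistency over laws with a density. It requires cells of mass at least $b_n\approx n^{-l}$ with $l<1/3$, and summable confidence parameters $\delta_n$ with $\log(1/\delta_n)=O(n^{1/3})$. Under independence, they bound the probability of an error after time $m$ by $Ke^{-m^{1/3}}$ [1, Th. 4]. They leave the optimal choice of parameters open.

We sharpen the penalty and write $\lambda_n$ for the counterpart of $\log(1/\delta_n)$. The results compare as follows.

| | Scheme of [1] | This work |
|---|---|---|
| Laws | with a density | all Borel laws |
| Consistency condition | sufficient | necessary and sufficient |
| Last-error tail, independence | $Ke^{-m^{1/3}}$ | any prescribed $e^{-o(m)}$ (optimal) |
| Last-error tail, dependence | no rate given | optimal exponent at every law |
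| Samples for weak dependence | at least $(1-o(1))I^{-2}$ (shown below) | $(1+o(1))I^{-1}\log\log(1/I)$ (optimal) |

To our knowledge, neither the exact criterion nor the sharp constant in the last row was previously available for a universally consistent test of independence. The exponents in the fourth row are of the Hoeffding–Tusnády type. Our contribution there is that the same data-driven scheme attains them with no condition on the law.

The main tool is a time-uniform bound for all prunings of a tree grown down to cells of bounded sample size. Its cost per cell contains no factor $\log n$. Iterated-logarithm penalties are known in order estimation [13], [14]. Here, however, the cells themselves move with the sample and both marginals are unknown.

### A. Organization of the Paper

Section II fixes notation and Section III defines the scheme. Section IV presents three basic lemmas, and Section V states the main results. Section VI discusses limitations. All proofs are in the Appendices.

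## II. Preliminaries

Let $Z_i=(X_i,Y_i)$ be i.i.d. with law $P$ on $\mathbb R^p\times\mathbb R^q$, and let $d=p+q$. We write $\mathbb P_P$ for the law of the process and $\mathcal P_0$ for the class of product laws. A scheme is a sequence of rules $\phi_n(Z_1,\dots,Z_n)\in\{0,1\}$, where $0$ means independence. Rules may use auxiliary randomness independent of the data. Logarithms are natural. The symbols $c,C$ denote positive constants that depend only on $d$ and may change between lines.

**Definition 1.** The detection times of a scheme are
$$\mathcal T_0=\sup\{n:\phi_n=1\},\qquad \mathcal T_1=\sup\{n:\phi_n=0\},$$
with $\sup\emptyset=0$. The scheme is *strongly consistent* if $\mathcal T_0<\infty$ a.s. for every $P\in\mathcal P_0$ and $\mathcal T_1<\infty$ a.s. for every $P\notin\mathcal P_0$. As in [1], the sampling complexity is $M_1(\epsilon;P)=\min\{m:\mathbb P_P(\mathcal T_1\le m)\ge1-\epsilon\}$.

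### A. Divergence, Mutual Information and Weak Dependence

Let $R^*$ be the product of the $X$- and $Y$-marginals of a law $R$, and put
$$I(R)=D(R\|R^*),\qquad E_P(t)=\inf\{D(R\|P):I(R)\le t\}.$$
Recall that $D(R\|Q)\ge I(R)$ for all $Q\in\mathcal P_0$. The value $E_P(0)=\inf_{Q\in\mathcal P_0}D(Q\|P)$ is called tumula information in [15].

**Definition 2.** A *weak-dependence path* at $Q\in\mathcal P_0$ is a family $(P_\theta)_{0<\theta<\theta_0}$ with $P_\theta^*=Q$ and $dP_\theta/dQ=1+\theta h_\theta$, where $h_\theta\to h$ in $L^2(Q)$ as $\theta\to0$ and $\|h\|=1$. We write $I_\theta=I(P_\theta)$.

The Gaussian pair with correlation $\theta$, used in the experiments of [1], is an example.

We often use $\psi(a,b)=a\log(a/b)-a+b\ge0$. For $a,b>0$, Taylor's formula gives
$$\psi(a,b)=\frac{(a-b)^2}{2\zeta}\quad\text{for some }\zeta\text{ between }a\text{ and }b.\tag{1}$$
Also $\psi(1+x,1)\le x^2$ for $x\ge-1$. Uniform integrability therefore gives $I_\theta\sim\theta^2/2$ along every path.

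### B. Standard Results

A box is a product of intervals, and $\hat P_n$ is the empirical measure. Besides textbook inequalities, we use the following results.

**(F1)** [16, Ths. 3.4 and 5.1]. Let $B$ range over differences of two boxes, which form a VC class. For every law $P$, we have $\mathbb E\sup_B|\hat P_n(B)-P(B)|\le C/\sqrt n$. For $n\ge2$ and $x>0$, with probability at least $1-e^{-x}$,
$$\sup_B\big|\hat P_n(B)^{1/2}-P(B)^{1/2}\big|\le C\sqrt{(x+\log n)/n}.$$

**(F2)** [17, Sec. 6.2]. On $[0,1]^d$, $D(R\|P)$ is the supremum of $\int g\,dR-\log\int e^gdP$ over Lipschitz $g$. The sublevel sets of $D(\cdot\|P)$ are weakly compact. For weakly closed $F$,
$$\limsup_n n^{-1}\log\mathbb P_P(\hat P_n\in F)\le-\inf_{R\in F}D(R\|P).$$

**(F3)** (Kolmogorov–Erdős test [18]). Let $V_n$ be a simple symmetric random walk and let $\varphi_n>0$ be nondecreasing. The probability that $|V_n|>\varphi_n\sqrt n$ infinitely often is $0$ if $\sum_n\varphi_ne^{-\varphi_n^2/2}/n$ converges, and $1$ otherwise.

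## III. Tree-Structured Data-Driven Partitions

### A. Reduction to the Unit Cube

The scheme uses only coordinatewise ranks. Ties are broken by independent uniform labels $\xi_{ij}$, attached once to each coordinate of each sample. If $F_j$ is the distribution function of coordinate $j$, the resulting ranks are a.s. those of
$$F_j(Z_{ij}-)+\xi_{ij}\,[F_j(Z_{ij})-F_j(Z_{ij}-)].$$
This variable is uniform, and the quantile map recovers $Z_{ij}$ from it [19]. Both transformations act separately on $X$ and $Y$. By data processing in both directions, they preserve $I(P)$ and $E_P(t)$. The forward transformation also preserves Definition 2. In analyzing the scheme, we therefore assume that $P$ lives on $[0,1]^d$ and has uniform one-dimensional marginals. It may be singular.

### B. The Collection of Partitions

Fix a cyclic order $j_0,j_1,\dots$ of the $d$ coordinates, where $j_0$ belongs to $X$ and $j_1$ to $Y$. The root cell is $[0,1]^d$. A node $v$ of depth $|v|$ has a box $A_v=A_v^1\times A_v^2$ containing $n_v$ samples. Its *pivot* is the sample of $A_v$ that has rank $\lceil n_v/2\rceil$ in coordinate $j_{|v|}$. The box is cut at the pivot along that coordinate, and the pivot goes to the lower child.

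A node is split if $n_v\ge5d$ and both children would have empirical mass at least $b_n$. Here $(b_n)$ is **any** sequence tending to zero, and $b_n=0$ is allowed. The counts $n_v$ are deterministic, with $|n_v-n2^{-|v|}|\le1$.

Below, $T$ ranges over the pruned versions of this tree, $\pi_T$ is its partition, and $|T|$ is its number of leaves. There are at most $4^k$ trees with $k$ leaves. Define
$$\hat I_n(T)=\sum_{A\in\pi_T}\hat P_n(A)\log\frac{\hat P_n(A)}{\hat P_n^*(A)}=\sum_{A\in\pi_T}\psi\big(\hat P_n(A),\hat P_n^*(A)\big).\tag{2}$$
The complete tree $T_\ell$ of depth $d\ell$ is available for all large $n$.

### C. Regularized Information Maximization

Let $\lambda_n\ge1$ be nondecreasing. We use the penalty
$$r_n(1)=0,\qquad r_n(k)=\frac{\lambda_n+(k-4)_+\,\lambda_n^{2/3}}{n}\quad(k\ge2).\tag{3}$$
Let $\tilde I_n=\max_T[\hat I_n(T)-r_n(|T|)]$, and let $\hat T_n$ be a maximizer with the fewest leaves. The *TSP scheme* is
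$$\phi_n=\mathbf 1\{|\hat T_n|>1\}=\mathbf 1\{\tilde I_n>0\}.$$

## IV. Basic Bounds

The first lemma is the finite-length result on which the analysis rests.

**Lemma 1.** *There are $\lambda_0,C_0$, depending only on $d$, such that the following holds for all $Q\in\mathcal P_0$, $N\ge1$ and $\lambda\ge\lambda_0$. Let $\mathcal E_k$ be the event that*
$$n\hat I_n(T)>\lambda+(|T|-4)_+\lambda^{2/3}$$
*for some $n\in[N,2N)$ and some $T$ with $|T|\ge k$. Then*
$$\mathbb P_Q(\mathcal E_2)\le e^{-\lambda+C_0\sqrt\lambda},\qquad\mathbb P_Q(\mathcal E_5)\le e^{-\lambda}.$$

The proof is in Appendix A. In particular, if $\lambda_n\to\infty$, then
$$\sup_{Q\in\mathcal P_0}\mathbb P_Q(\phi_n=1)\le e^{-(1+o(1))\lambda_n}.\tag{4}$$

The next two lemmas show that the tree captures all the information under dependence. They are proved in Appendix B.

**Lemma 2.** *Let $\tilde I_n$ be defined with any penalty such that $r_n(k)\to0$ for each $k$. For every law $P$ and every sequence $t_n\to t\ge0$,*
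$$\limsup_n n^{-1}\log\mathbb P_P(\tilde I_n\le t_n)\le-E_P(t).$$
*Moreover, $E_P(t)>0$ if $t<I(P)$.*

**Lemma 3.** *For every weak-dependence path and every $\epsilon>0$, there is $\ell$ such that, as $\theta\to0$ and $n\theta^2\to\infty$,*
$$\mathbb P_{P_\theta}\big(\hat I_m(T_\ell)\ge(1-\epsilon)I_\theta\text{ for all }m\ge n\big)\to1.$$

## V. Main Results

### A. An Exact Criterion for Strong Consistency

**Definition 3.** The sequence $(\lambda_n)$ is *admissible* if
$$\lambda_n=o(n)\qquad\text{and}\qquad\sum_{n\ge1}\frac{\sqrt{\lambda_n}}{n}\,e^{-\lambda_n}<\infty.\tag{5}$$

**Theorem 1.** *The following statements are equivalent.*

*i) The TSP scheme is strongly consistent over all Borel laws.*

*ii) It is strongly consistent over the laws with a density.*

*iii) The sequence $(\lambda_n)$ is admissible.*

*Moreover, for every $Q\in\mathcal P_0$, the probability $\mathbb P_Q(\mathcal T_0<\infty)$ is $1$ if the series in (5) converges, and $0$ otherwise.*

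The proof is in Appendix D. For example, $\lambda_n=\log\log n+a\log\log\log n$ (for large $n$) is admissible exactly when $a>3/2$.

The sufficiency extends to larger penalties and to thresholded rules.

**Corollary 1.** *Let $(\lambda_n)$ be admissible and $0<a_n\to0$. Let $r'_n$ be a penalty with $r_n'(1)=0$ and $r'_n(k)\to0$ for each $k$. Suppose that $r'_n\ge r_n$ on the available tree sizes for large $n$. If $\hat T'_n$ is the corresponding pruned tree, then $\phi'_n=\mathbf 1\{\hat I_n(\hat T'_n)\ge a_n\}$ is strongly consistent, and $\phi'_n\le\phi_n$ for large $n$.*

For $2\le k\le1/b_n$, the penalty of [1] is
$$r'_n(k)=\frac{24\sqrt2}{b_n\sqrt n}\sqrt{\log\frac8{\delta_nb_n}+k\,[(d+1)\log2+d\log n]}.$$
It satisfies $nr_n'(k)\ge k\sqrt n$, so it dominates (3) with $\lambda_n=\sqrt n$. Thus, with the conventions of Section III, the original rule is strongly consistent over all Borel laws whenever $b_n\to0$ and $\log(n/\delta_n)=o(nb_n^2)$. This contains [1, Th. 3], allows every $l\in(0,1/2)$, and needs no summability of $\delta_n\in(0,1)$.

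### B. Tails of the Detection Times

**Theorem 2.** *Let $(\lambda_n)$ be admissible.*

*i) If $Q\in\mathcal P_0$ and $\lambda_m\ge\lambda_0$, the TSP scheme satisfies*
$$\mathbb P_Q(\mathcal T_0\ge m)\le\sum_{j\ge0}\exp\big(-\lambda_{2^jm}+C_0\sqrt{\lambda_{2^jm}}\big).\tag{6}$$
*If $\lambda_n/\log\log n\to\infty$, then $\mathbb P_Q(\mathcal T_0\ge m)=e^{-(1+o(1))\lambda_m}$.*

*ii) For every $P\notin\mathcal P_0$, the TSP scheme satisfies*
$$\lim_m-m^{-1}\log\mathbb P_P(\mathcal T_1\ge m)=E_P(0)\in(0,\infty].$$

*iii) Every strongly consistent scheme satisfies $\limsup_m-m^{-1}\log\mathbb P_P(\mathcal T_1\ge m)\le E_P(0)$. It also satisfies $\mathbb P_Q(\mathcal T_0\ge m)\ge e^{-o(m)}$ for every $Q\in\mathcal P_0$ under which neither $X$ nor $Y$ is constant.*

The proof is in Appendix E. Any prescribed subexponential tail for $\mathcal T_0$ is therefore achievable, and an exponential tail is impossible. The choice of $(\lambda_n)$ does not affect the exponent under dependence.

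### C. The Sampling Complexity of Weak Dependence

**Theorem 3.** *Fix a weak-dependence path at $Q$, let $(\lambda_n)$ be admissible, and put*
$$n_\theta=\frac{\log\log(1/I_\theta)}{I_\theta}.$$

*i) Let $\theta\to0$ and $n\to\infty$ with $nI_\theta/\lambda_n\to\kappa\in(0,\infty)$. If $\kappa>1$, the power of the TSP scheme tends to $1$. If $\kappa<1$, every test with level at most $e^{-(1+o(1))\lambda_n}$ at $Q$ has power tending to $0$.*

*ii) If $\lambda_n\sim\log\log n$, the TSP scheme satisfies $\mathcal T_1/n_\theta\to1$ in $\mathbb P_{P_\theta}$-probability as $\theta\to0$. Hence $M_1(\epsilon;P_\theta)\sim n_\theta$ for every $\epsilon\in(0,1)$.*

*iii) Every strongly consistent scheme satisfies $\limsup_{\theta\to0}M_1(\epsilon;P_\theta)/n_\theta\ge1$ for every $\epsilon\in(0,1)$.*

The proof is in Appendix F. Part iii) adapts Farrell's argument [8].

**Remark 1.** The converses apply to tests designed for the given $Q$ and the given path. To first order, the TSP scheme therefore loses nothing by not knowing the marginals or the direction $h$.

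**Remark 2.** By Corollary 1 and (4), the rule of [1] has level at most $e^{-(1+o(1))\sqrt n}$. Part i) then shows that it needs $M_1(\epsilon;P_\theta)\ge(1-o(1))I_\theta^{-2}$.

**Remark 3.** Take $\lambda_n=\max\{\lambda^*,u_n+u_n^{2/3}\}$ with $u_n=\log\log(n+2)$. For $m=1$, the sum in (6) is finite and tends to zero as $\lambda^*\to\infty$. Stopping at the first rejection thus gives a sequential test of any prescribed level, uniformly over $\mathcal P_0$. By part ii), it stops within $(1+o_P(1))n_\theta$ samples along every path.

### D. Connection with Mutual Information Estimation

**Theorem 4.** *Suppose that $\lambda_n\ge\log^2n$ and $\lambda_n=o(n)$.*

*i) For every Borel law $P$, both $\tilde I_n$ and $\hat I_n(\hat T_n)$ converge a.s. to $I(P)\in[0,\infty]$.*

*ii) Let $t>0$. For all $n$ beyond an absolute constant, the test $\mathbf 1\{\tilde I_n>t\}$ has level at most $e^{-nt}$ over $\mathcal P_0$. Its type II exponent is at least $E_P(t)$ for every $P$. No test with this level has an exponent above $E_P(t-)$, which equals $E_P(t)$ for all but countably many $t$.*

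The proof is in Appendix G.

## VI. Summary and Final Discussion

For the penalty (3), condition (5) determines exactly when the collapse of the tree is a strongly consistent test of independence. The results also answer, to first order, the parameter-selection question raised in [1]. An admissible $\lambda_n\sim\log\log n$ is optimal against both fixed and weak dependence. Larger values buy a lighter tail under independence, at the cost quantified in Theorem 3 i).

### A. Limitations and Future Work

The constants in Lemma 1 are not optimized, and we make no claim about performance at small sample sizes. The series in (5) is specific to this scheme, whereas the converses in Theorems 2–4 hold for all schemes. Theorem 3 concerns a fixed unknown direction and is not a minimax statement over smoothness classes. As in [8], its part iii) bounds a limit superior. Finally, the scheme is randomized when ties occur, and a deterministic version would be of interest.

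## Appendix A: Proof of Lemma 1

Write $Q=\mu\otimes\nu$ and $\gamma=\lambda^{2/3}$. We may take $b_n=0$, since this only enlarges the family of trees.

### Step 1: A counting bound

We claim that for all $n$, $k$ and $x$,
$$\mathbb P_Q\big(n\hat I_n(T)\ge x\text{ for some }T\text{ with }|T|=k\big)\le(3n)^{5k}e^{-x}.\tag{7}$$
We may assume $k\le n$. Fix the shape of $T$ and a sample index for the pivot of each internal node. There are at most $(4n)^k$ choices. Condition on these $s\le k-1$ samples. Cutting at them defines a fixed partition into boxes, and the other $n'=n-s$ samples remain i.i.d.

Let $n_A$, $n_A^1$ and $n_A^2$ count the samples with $Z_i\in A$, $X_i\in A^1$ and $Y_i\in A^2$. Let $\hat I$ be the statistic (2) on this partition. Primes denote the same quantities for the $n'$ remaining samples. Removing samples can only decrease $n_A^1$ and $n_A^2$, so
$$n'\hat I'\ge\sum_An'_A\log\frac{n_An}{n_A^1n_A^2}+\sum_An'_A\log\frac{n'_A}{n_A}+n'\log\frac{n'}n\ge n\hat I-s\log n-2s.$$
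The last step uses $n_An/(n_A^1n_A^2)\le n$ and $a\log(a/b)\ge a-b$.

The $3k$ primed counts take at most $(2n)^{3k}$ values. Let $B$ be an event of positive probability that fixes them, and let $R$ be the conditional law of one remaining sample given $B$. By exchangeability, $R$ gives the corresponding $3k$ sets their empirical masses. Following Csiszár [21], superadditivity of divergence with respect to a product law gives
$$-\log\mathbb P_Q(B)\ge n'D(R\|Q)\ge n'I(R)\ge n'\hat I'.$$
The probability in (7) is therefore at most $(4n)^k(2n)^{3k}(e^2n)^ke^{-x}$, which proves the claim.

Suppose that $\lambda>\log^2N$. For large $\lambda$, we have $N\le e^{\sqrt\lambda}$ and $3n\le e^{2\sqrt\lambda}$ on the block $[N,2N)$. By (7), trees of size $k$ contribute at most $\exp(11k\sqrt\lambda-\lambda-(k-4)_+\gamma)$. Summing over $k$ proves both assertions, because $k\le5(k-4)$ for $k\ge5$ and $\sqrt\lambda=o(\gamma)$.

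From now on, $\lambda_0\le\lambda\le\log^2N$, so $N$ is large. Put $H=\lfloor0.01\log_2N\rfloor$.

### Step 2: Linearization up to depth $H$

Put $\eta=C\log N/\sqrt N$. By (F1), there is an event $G_N$ of probability at least $1-e^{-2\log^2N}$ on which
$$|\hat P_n(B)^{1/2}-Q(B)^{1/2}|\le\eta\tag{8}$$
for all $n\in[N,2N)$ and all differences of boxes $B$. On $G_N$, the signed measure $W=\hat P_n-Q$ satisfies
$$|W(B)|\le\min\{2\eta,\ 2\eta\sqrt{Q(B)}+\eta^2\}.\tag{9}$$

Let $\bar A_v$ be the deterministic cells obtained by cutting at conditional medians of $Q$, so that $Q(\bar A_v)=2^{-|v|}$. By (9), $|Q(A_v)-2^{-|v|}|\le3\eta$.

Let $e_i=\max_{|v|=i}Q(A_v\triangle\bar A_v)$. For a child $w$ of a node $v$ of depth $i$, write $A_w=A_v\cap L$ and $\bar A_w=\bar A_v\cap\bar L$, where $L$ and $\bar L$ are nested half-spaces. Then
$$Q(A_w\triangle\bar A_w)\le e_i+|Q(\bar A_v\cap L)-2^{-i-1}|\le2e_i+3\eta.$$
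Hence $e_i\le3\eta2^i\le N^{-0.48}$ for $i\le H$.

For $|v|\le H$, we have $\mu(A_v^1\triangle\bar A_v^1)\,\nu(A_v^2\cap\bar A_v^2)\le e_{|v|}$ and $\nu(A_v^2\cap\bar A_v^2)\ge Q(A_v\cap\bar A_v)\ge2^{-H-1}$. Together with the symmetric bounds, this gives
$$\mu(A_v^1\triangle\bar A_v^1)\le2N^{-0.47},\qquad\nu(A_v^2\triangle\bar A_v^2)\le2N^{-0.47}.\tag{10}$$

Let $W_X,W_Y$ be the marginals of $W$. Every box $A$ satisfies
$$\hat P_n(A)-\hat P_n^*(A)=W(A)-\nu(A^2)W_X(A^1)-\mu(A^1)W_Y(A^2)-W_X(A^1)W_Y(A^2).$$
The last term is $O(\eta^2)$. By (9) and (10), replacing $A_v$ by $\bar A_v$ changes the other three terms by $O(\eta N^{-0.235})$. Therefore
$$\hat P_n(A_v)-\hat P_n^*(A_v)=\int f_v\,d\hat P_n+O(N^{-0.7}),$$
where $f_v(x,y)=[\mathbf 1_{\bar A_v^1}(x)-\mu(\bar A_v^1)]\,[\mathbf 1_{\bar A_v^2}(y)-\nu(\bar A_v^2)]$.

Both $\hat P_n(A_v)$ and $\hat P_n^*(A_v)$ equal $2^{-|v|}+O(\eta)$. By (1),
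$$n\psi\big(\hat P_n(A_v),\hat P_n^*(A_v)\big)=\frac n2\,2^{|v|}\Big(\int f_v\,d\hat P_n\Big)^2+O\big(2^H\eta N^{0.3}+4^H\eta^3N\big).$$
Let $F_T$ be the vector $(2^{|v|/2}f_v)$ indexed by the leaves of $T$, and let $S_n^T=\sum_{i\le n}F_T(Z_i)$. Summing over at most $2^H$ leaves shows that, on $G_N$,
$$\Big|n\hat I_n(T)-\frac{\|S_n^T\|^2}{2n}\Big|\le N^{-0.1}\tag{11}$$
for all $n\in[N,2N)$ and all $T$ of depth at most $H$.

### Step 3: Trees of depth at most $H$

Let $|T|=k$ and let $u$ be a unit vector. The function $g=\sum_vu_v2^{|v|/2}\mathbf 1_{\bar A_v}$ has norm one in $L^2(Q)$, and
$$\langle u,F_T\rangle=\Pi g:=g-\int g\,d\mu-\int g\,d\nu+\int g\,dQ.\tag{12}$$
The operator $\Pi$ is an orthogonal projection. Thus $\langle u,F_T\rangle$ is centered, has variance at most $1$, and is bounded by $4\cdot2^{H/2}$.

Let $k\le x\le N^{0.1}$. For $\|w\|\le\sqrt{2x/N}$, the inequality $e^y\le1+y+y^2/2+|y|^3$ on $[-1,1]$ gives
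$$\log\mathbb Ee^{\langle w,F_T\rangle}\le\frac{\|w\|^2}2+4\cdot2^{H/2}\|w\|^3\le\frac{\|w\|^2}2+\frac1{2N}.$$
This ball has a $\sqrt{k/N}$-net with at most $(1+2\sqrt{2x/k})^k\le(4x/k)^k$ points.

Suppose that $\|S_n^T\|^2\ge2nx$ for some $n\in[N,2N)$. Put $w_0=\sqrt{2x/n}\,S_n^T/\|S_n^T\|$, and let $w$ be a nearest net point. Then $n\|w-w_0\|^2\le2k\le n\|w_0\|^2$, so $\langle w,w_0\rangle\ge0$. It follows that
$$\langle w,S_n^T\rangle-\frac n2\|w\|^2\ge n\langle w,w_0\rangle-\frac n2\|w\|^2=\frac n2\big(\|w_0\|^2-\|w-w_0\|^2\big)\ge x-k.$$
Apply the maximal inequality to the exponential martingale of each net point. This yields
$$\mathbb P_Q\big(\|S_n^T\|^2\ge2nx\text{ for some }n\in[N,2N)\big)\le(4x/k)^ke^{k+1-x}\le(30x/k)^ke^{-x}.$$

Take $x=x_k=\lambda-1+(k-4)_+\gamma/2$, which satisfies $k\le x_k\le k\lambda\le N^{0.1}$. The union over trees of size $k$ has probability at most $(120\lambda)^ke^{-x_k}$. These terms sum to at most $C\lambda^4e^{-\lambda}$ over $k\le4$, and to at most $e^{-\lambda}/2$ over $k\ge5$. On $G_N$, and outside the respective exceptional events, (11) gives
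$$n\hat I_n(T)\le\lambda+(|T|-4)_+\gamma/2.\tag{13}$$

### Step 4: The statistic with the true law

Define $L_n(T)=\sum_{A\in\pi_T}\psi(n_A,nQ(A))$, for trees of any depth. By the chain rule, $L_n(T)$ is the sum over internal nodes of
$$\Delta_v=n_v\,\mathrm{kl}(a_v\|U_v).$$
Here $\mathrm{kl}$ is the binary divergence, $a_v=\lceil n_v/2\rceil/n_v$, and $U_v$ is the $Q(\cdot|A_v)$-mass of the lower child.

Fix $T$ and process its internal nodes with parents before children. At each step, reveal the pivot and the child to which each sample index goes. Given the pivots, the revealed information constrains each other sample only to lie in its current box. As for statistically equivalent blocks [22], the unrevealed samples in $A_v$ are therefore conditionally i.i.d. with law $Q(\cdot|A_v)$.

A previously revealed pivot in $A_v$ is the largest sample of $A_v$ in some coordinate, so there are at most $d$ such pivots. Since $n_v\ge5d$, each child receives at least $\lfloor n_v/2\rfloor-d\ge n_v/4$ previously unrevealed samples. With $\beta=\min(U_v,1-U_v)$, a union bound over subsets gives, conditionally on the past,
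$$\mathbb P(\beta\le s)\le2\cdot2^{n_v}s^{n_v/4}\le2s^{n_v/8}\qquad(s\le2^{-8}).$$
In particular, all cells have positive $Q$-mass a.s. Since $\Delta_v\le n_v\log(1/\beta)$, the event $\{\beta\le2^{-8},\ \Delta_v>x\}$ has conditional probability at most $2e^{-x/8}$.

If $\beta>2^{-8}$, then $\Delta_v\le2^9n_v(a_v-U_v)^2$. Moreover, $|a_v-U_v|\le K+d/n_v$, where $K$ is the Kolmogorov distance between the empirical and true laws of the unrevealed samples in the split coordinate. There are at least $n_v/2$ of these samples. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb P(n_vK^2>x)\le2e^{-x}$.

The two cases show that $\mathbb E[e^{c\Delta_v}\mid\text{past}]\le C$, and hence $\mathbb Ee^{cL_n(T)}\le C^{|T|}$. Apply Markov's inequality and a union bound over $T$ and $n$. With probability at least $1-e^{-2\lambda}$,
$$L_n(T)\le C(|T|+\lambda+\log N)\quad\text{for all }T\text{ and }n\in[N,2N).\tag{14}$$

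### Step 5: Trees of depth greater than $H$

Work on $G_N$, and let $A$ be a leaf cell of depth greater than $H$. Among the first $H$ population cuts, at least $\lfloor H/d\rfloor$ halve the $\mu$-mass and at least as many halve the $\nu$-mass. Applying (10) to the ancestor of depth $H$ gives $\mu(A^1),\nu(A^2)\le CN^{-1/(100d)}$.

Put $a=n_A\ge1$, $b=nQ(A)$ and $b'=n\hat P_n^*(A)$. By (8),
$$|\sqrt{b'}-\sqrt b|\le\sqrt n\,\eta\big(\sqrt{\mu(A^1)}+\sqrt{\nu(A^2)}+\eta\big)\le\rho:=N^{-1/(400d)}.$$
We claim that
$$\psi(a,b')\le C\psi(a,b)+1.\tag{15}$$

Suppose first that $b\ge4\rho^2$, so that $b'\ge b/4$. Use $as\le\psi(a,b)+b(e^s-1)$ with $s=\log(b/b')$. Then
$$\psi(a,b')=\psi(a,b)+as+b'-b\le2\psi(a,b)+\frac{(b-b')^2}{b'}\le2\psi(a,b)+9\rho^2.$$
Suppose instead that $b<4\rho^2$. Then $a^2/n\le b'\le9\rho^2\le1$, so $\psi(a,b')\le a\log n$. On the other hand, $\psi(a,b)\ge a[\log(1/(4\rho^2))-1]\ge ca\log n$. This proves (15).

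Now let $T$ have depth greater than $H$ and $k$ leaves, so that $k>H$. Its truncation $T'$ at depth $H$ has between $5$ and $k$ leaves. Every leaf of $T$ of depth at most $H$ is a leaf of $T'$. Since $\psi\ge0$, (13)–(15) give
$$n\hat I_n(T)\le n\hat I_n(T')+CL_n(T)+k\le\lambda+(k-4)\gamma/2+C(k+\lambda+\log N).$$
Here $\log N\le Ck$, and $\lambda\le\gamma(\log N)^{2/3}\le C\gamma k(\log N)^{-1/3}$. For large $\lambda_0$, the last term is therefore at most $(k-4)\gamma/2$.

Adding the exceptional probabilities gives $\mathbb P_Q(\mathcal E_5)\le e^{-\lambda}/2+2e^{-2\lambda}\le e^{-\lambda}$ and $\mathbb P_Q(\mathcal E_2)\le C\lambda^4e^{-\lambda}$. ∎

## Appendix B: Proofs of Lemmas 2 and 3

We use the shrinking-cell argument for median trees [20, Ch. 20]. Each child holds at most $2/3$ of its parent's samples. A level of cuts along coordinate $j$ therefore multiplies $\sum_A\hat P_n(A)\,\mathrm{length}_j(A)$ by at most $2/3$. Cuts along other coordinates leave this sum unchanged. With diameters and Lipschitz constants taken in the $\ell_1$ norm,
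$$\sum_{A\in\pi_{T_\ell}}\hat P_n(A)\operatorname{diam}(A)\le d(2/3)^\ell.\tag{16}$$
For Lipschitz $g$, let $g_\pi$ equal $\inf_Ag$ on each cell $A$ of $\pi=\pi_{T_\ell}$.

*Proof of Lemma 2.* The functional $\Phi_g(R)=\int g\,dR-\log\int e^gdR^*$ is weakly continuous, and $I=\sup_g\Phi_g$ by (F2). The variational formula on $\pi$, the bound $g_\pi\le g$, and (16) give
$$\hat I_n(T_\ell)\ge\Phi_{g_\pi}(\hat P_n)\ge\Phi_g(\hat P_n)-\mathrm{Lip}(g)\,d(2/3)^\ell.\tag{17}$$

The bound of the lemma is trivial if $E_P(t)=0$. Otherwise, fix $0\le e<E_P(t)$. On the compact set $K=\{R:D(R\|P)\le e\}$ we have $I>t$. Hence there are $\epsilon>0$ and finitely many $g_i$ with $\max_i\Phi_{g_i}>t+\epsilon$ on $K$. The closed set $F=\{\max_i\Phi_{g_i}\le t+\epsilon\}$ is disjoint from $K$.

Choose $\ell$ so that the error in (17) is below $\epsilon/2$ for every $g_i$. For large $n$, the event $\tilde I_n\le t_n$ then implies $\hat P_n\in F$. Apply (F2) and let $e\uparrow E_P(t)$.

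Finally, if $E_P(t)=0$, Pinsker's inequality gives laws $R_j\to P$ with $I(R_j)\le t$. Lower semicontinuity yields $I(P)\le t$. ∎

*Proof of Lemma 3.* The supremum $D_m$ of $|\hat P_m-P_\theta|$ over boxes is a reverse submartingale. By Doob's inequality and (F1), $\sup_{m\ge n}D_m\le\theta(n\theta^2)^{-1/4}=o(\theta)$ with probability tending to one. On this event, uniformly over boxes $A$ and $m\ge n$,
$$\hat P_m^*(A)=Q(A)+o(\theta),\qquad\hat P_m(A)-\hat P_m^*(A)=\theta\int_Ah\,dQ+o(\theta).$$
For fixed $\ell$, the cells of $T_\ell$ have mass $2^{-d\ell}+o(1)$. By (1), uniformly in $m\ge n$,
$$\hat I_m(T_\ell)=\frac{\theta^2}2\Big(\sum_{A\in\pi}\frac{(\int_Ah\,dQ)^2}{Q(A)}+o(1)\Big)=\frac{\theta^2}2\Big(1-\|h-\mathbb E_Q[h|\pi]\|^2+o(1)\Big).$$
For Lipschitz $g$, we have $\|h-\mathbb E_Q[h|\pi]\|\le\|h-g\|+\|g-g_\pi\|$. By (16),
$$\|g-g_\pi\|^2\le\mathrm{Lip}(g)^2d^2(2/3)^\ell+o(1).$$
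Choose $g$ close to $h$ in $L^2(Q)$, and then choose $\ell$ large. Since $I_\theta\sim\theta^2/2$, the claim follows. ∎

## Appendix C: Change of Measure

Let $B$ be an event determined by the first $n$ samples and the auxiliary randomness. If $R\ll P$ and $\Lambda_n=\sum_{i\le n}\log\frac{dR}{dP}(Z_i)$, then
$$\mathbb P_R(B,\ \Lambda_n\le x)\le e^x\,\mathbb P_P(B).\tag{18}$$

**Lemma 4.** *Let $B_n$ be events of this kind.*

*i) If $\mathbb P_R(B_n)\to1$, then $\liminf_n n^{-1}\log\mathbb P_P(B_n)\ge-D(R\|P)$.*

*ii) Along a weak-dependence path, let $\theta\to0$ and $n\theta^2\to\infty$. If $\mathbb P_{P_\theta}(B_n)$ stays bounded away from zero, then $\mathbb P_Q(B_n)\ge e^{-(1+o(1))nI_\theta}$.*

*Proof.* Part i) is trivial if $D(R\|P)=\infty$. Otherwise it follows from (18) and the law of large numbers.

For ii), apply (18) to the pair $(P_\theta,Q)$. Under $P_\theta$, the mean of $\Lambda_n$ is $nI_\theta\to\infty$. Since $y\log^2y\le(y-1)^2$, its variance is at most $n\theta^2\|h_\theta\|^2=O(nI_\theta)$. Thus $\Lambda_n/(nI_\theta)\to1$ in probability, and the claim follows. ∎

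## Appendix D: Proofs of Theorem 1 and Corollary 1

Fix $Q\in\mathcal P_0$. By Borel–Cantelli, $G_{2^j}$ holds for all large $j$ a.s. Hence (11) gives $n\hat I_n(T)=\|S_n^T\|^2/(2n)+o(1)$ a.s. for every fixed $T$.

Let $T_\square$ be the complete tree of depth two, and put $\sigma(z)=\operatorname{sgn}(z_{j_0}-\tfrac12)\operatorname{sgn}(z_{j_1}-\tfrac12)$. The four entries of $F_{T_\square}$ are $\pm\sigma/2$. Therefore
$$n\hat I_n(T_\square)=\frac{V_n^2}{2n}+o(1)\quad\text{a.s.},\tag{19}$$
where $V_n=\sum_{i\le n}\sigma(Z_i)$ is a simple symmetric random walk.

*Divergent series.* Apply (F3) with $\varphi_n^2=2\lambda_n+1$. By (19), $\hat I_n(T_\square)>r_n(4)$ infinitely often. Thus $\mathcal T_0=\infty$ a.s.

*Convergent series.* In this case $\sum_ne^{-\lambda_n}/n<\infty$. Monotonicity gives $\sum_je^{-\lambda_{2^j}}<\infty$ and $\lambda_n\ge\log\log n-O(1)$. We show that, a.s. for large $n$, no tree beats the root. There are three cases.

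1. *Trees with at least five leaves.* Apply Lemma 1 with $N=2^j$ and $\lambda=\lambda_{2^j}$, followed by Borel–Cantelli.

2. *The tree $T_\square$ and trees with two or three leaves.* By (19) and (F3) with $\varphi_n^2=2\lambda_n-1$, eventually $n\hat I_n(T_\square)\le\lambda_n$. The smaller trees are prunings of $T_\square$. They have no more empirical information and carry the same penalty.

3. *The other trees with four leaves.* The population cells of such a tree are $L^c\times[0,1]^q$, $L\times B^c$, and the two halves of $L\times B$. We show that the largest eigenvalue $s_T$ of the covariance of $F_T$ is less than $1$.

   Otherwise, (12) gives a nonzero $g$, constant on these cells, with $\Pi g=g$. Both partial integrals of $g$ then vanish a.e. Integrating in $y$ for $x\in L^c$ shows that $g=0$ on the first cell. Integrating in $x$ for $y\in B^c$ shows that $g=0$ on the second. Integrating in the variable not involved in the last cut shows that $g=0$ on the last two cells. This is a contradiction.

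   The law of the iterated logarithm for bounded i.i.d. vectors now gives $\limsup_n n\hat I_n(T)/\log\log n=s_T<1$. Hence eventually $n\hat I_n(T)\le\lambda_n$.

Thus $\mathcal T_0<\infty$ a.s., which proves the zero-one assertion.

*The equivalence.* Assume iii). The preceding argument covers product laws. For $P\notin\mathcal P_0$, Lemma 2 with $t_n=0$ shows that $\mathbb P_P(\phi_n=0)$ is summable. This proves i), which implies ii).

Assume ii), and let $Q$ be uniform on the cube. The series converges by the zero-one assertion, so $\lambda_n\to\infty$. For $0<\theta<1$, the law $R$ with density $1+\theta\sigma$ is dependent, so $\mathbb P_R(\phi_n=1)\to1$. Lemma 4 i) and (4) give $\limsup_n\lambda_n/n\le D(R\|Q)\le\theta^2$. Letting $\theta\to0$ proves iii). ∎

*Proof of Corollary 1.* If the root is optimal for $r_n$, it is optimal for $r_n'\ge r_n$. Since $a_n>0$, this gives $\phi'_n\le\phi_n$. If $\phi'_n=0$, the penalized maximum for $r_n'$ is below $a_n$. Under dependence, Lemma 2 shows that these events have summable probabilities. ∎

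## Appendix E: Proof of Theorem 2

*Part i).* Apply Lemma 1 to the blocks $[2^jm,2^{j+1}m)$ to obtain (6). For $0<\epsilon<1/2$ and large $m$, the sum in (6) is at most
$$e^{-(1-2\epsilon)\lambda_m}\sum_{j\ge0}e^{-\epsilon\lambda_{2^j}}.$$
The last series converges if $\lambda_n/\log\log n\to\infty$. This gives the upper bound.

For the lower bound, take the path $dP_\theta=(1+\theta\sigma)\,dQ$ with $m\theta^2/2=\kappa\lambda_m$ and $\kappa>1$. For each fixed $k\ge2$, we have $r_m(k)\sim\lambda_m/m$. Lemma 3 therefore gives $\mathbb P_{P_\theta}(\phi_m=1)\to1$. By Lemma 4 ii),
$$\mathbb P_Q(\mathcal T_0\ge m)\ge\mathbb P_Q(\phi_m=1)\ge e^{-(\kappa+o(1))\lambda_m}.$$
Let $\kappa\downarrow1$.

*Part iii).* For each $R\in\mathcal P_0$, consistency gives $\mathbb P_R(\phi_m=0)\to1$. Apply Lemma 4 i) to $\{\phi_m=0\}\subset\{\mathcal T_1\ge m\}$ and optimize over $R$. This proves the first claim.

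For the second, choose sets with $0<\mu(A),\nu(B)<1$, and put
$$dR=\big[1+\theta(\mathbf 1_A-\mu(A))(\mathbf 1_B-\nu(B))\big]\,dQ.$$
This law is dependent and $D(R\|Q)\le\theta^2$. Apply Lemma 4 i) to $\{\phi_m=1\}$ and let $\theta\to0$.

*Part ii).* We have $\mathbb P_P(\mathcal T_1\ge m)\le\sum_{n\ge m}\mathbb P_P(\tilde I_n\le0)$. By Lemma 2, the exponent is at least $E_P(0)>0$. Theorem 1 and part iii) give the reverse inequality. ∎

## Appendix F: Proof of Theorem 3

*Part i).* For $\kappa>1$, use Lemma 3 and $r_n(2^{d\ell})\sim\lambda_n/n$. For $\kappa<1$, suppose that the power stays bounded away from zero along a subsequence. Lemma 4 ii) then forces a level of at least $e^{-(\kappa+o(1))\lambda_n}$, a contradiction.

*Part ii).* Fix $\delta\in(0,1)$ and let $n=\lceil(1+\delta)n_\theta\rceil$. Then $\log\log n\sim\log\log(1/I_\theta)$. For fixed $k$, uniformly in $m\ge n$,
$$r_m(k)\le(1+o(1))\frac{\log\log n}n=\frac{1+o(1)}{1+\delta}\,I_\theta.$$
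Lemma 3 gives $\mathbb P_{P_\theta}(\mathcal T_1<n)\to1$.

Now let $n=\lceil(1-\delta)n_\theta\rceil$, so that $nI_\theta/\lambda_n\to1-\delta$. By (4) and part i), $\mathbb P_{P_\theta}(\phi_n=0)\to1$. Hence $\mathbb P_{P_\theta}(\mathcal T_1\ge n)\to1$.

*Part iii).* Suppose that the limit superior is less than some $\beta\in(0,1)$. Put $\theta_j=1/j!$ and $m_j=\lceil\beta n_{\theta_j}\rceil$. For large $j$, we have $\mathbb P_{P_{\theta_j}}(\phi_{m_j}=1)\ge1-\epsilon$. Also,
$$m_jI_{\theta_j}\sim\beta\log j,\qquad m_{j-1}I_{\theta_j}\sim\beta j^{-2}\log j\to0.$$

Let $\omega=(1-\epsilon)/3$. By strong consistency, there is $m$ with $\mathbb P_Q(\mathcal T_0\ge m)\le\omega$. The stopping time $\tau=\inf\{n\ge m:\phi_n=1\}$ then satisfies $\mathbb P_Q(\tau<\infty)\le\omega$. Pinsker's inequality for the first $m_{j-1}$ samples gives $\mathbb P_{P_{\theta_j}}(\tau\le m_{j-1})\le\omega+o(1)$.

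For large $j$, the event $B_j=\{m_{j-1}<\tau\le m_j\}$ therefore has $\mathbb P_{P_{\theta_j}}$-probability at least $\omega$. Lemma 4 ii) gives $\mathbb P_Q(B_j)\ge j^{-\beta-o(1)}$. These probabilities have an infinite sum, although the events are disjoint for large $j$. This is a contradiction. ∎

## Appendix G: Proof of Theorem 4

Let $J_n=\max_T[\hat I_n(T)-r_n(|T|)/2]$, so that $J_n\ge\tilde I_n$. Since $\lambda_n^{2/3}\ge\log^{4/3}n$, (7) gives
$$\mathbb P_Q(J_n>t)\le e^{-nt}\sum_{k\ge2}(3n)^{5k}e^{-nr_n(k)/2}\le e^{-nt}\tag{20}$$
for all $Q\in\mathcal P_0$, all $t\ge0$, and all $n$ beyond an absolute constant.

*Part i).* Lemma 2 and Borel–Cantelli give $\liminf_n\tilde I_n\ge I(P)$ a.s. Since $\hat I_n(\hat T_n)\ge\tilde I_n$, this settles the case $I(P)=\infty$.

If $I=I(P)<\infty$, apply (18) to the pair $(P,P^*)$ and use (20). For $\epsilon>0$,
$$\mathbb P_P\big(J_n>I+2\epsilon,\ \Lambda_n\le n(I+\epsilon)\big)\le e^{-n\epsilon}.$$
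Since $\Lambda_n/n\to I$ a.s., Borel–Cantelli gives $\limsup_nJ_n\le I$. Thus both $J_n$ and $\tilde I_n$ converge to $I$. Finally, $r_n(|\hat T_n|)\le2(J_n-\tilde I_n)\to0$, so $\hat I_n(\hat T_n)\to I$.

*Part ii).* The level follows from (20), and the exponent follows from Lemma 2.

For the converse, let $\phi_n$ be any test with level at most $e^{-nt}$ over $\mathcal P_0$, and let $I(R)<t$. Applying (18) to $(R,R^*)$, together with the law of large numbers, gives $\mathbb P_R(\phi_n=0)\to1$. By Lemma 4 i), the type II exponent at $P$ is at most $D(R\|P)$. The infimum over such $R$ is $E_P(t-)$. Since $E_P$ is monotone, it has at most countably many discontinuities. ∎

## References

[1] M. E. Gonzalez, J. F. Silva, M. Videla, and M. E. Orchard, "Data-driven representations for testing independence: Modeling, analysis and connection with mutual information estimation," arXiv:2110.14122, 2021.

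[2] A. Gretton and L. Györfi, "Consistent nonparametric tests of independence," *J. Mach. Learn. Res.*, vol. 11, 2010.

[3] J. F. Silva and S. Narayanan, "Complexity-regularized tree-structured partition for mutual information estimation," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[4] W. Hoeffding, "Asymptotically optimal tests for multinomial distributions," *Ann. Math. Statist.*, vol. 36, 1965.

[5] G. Tusnády, "On asymptotically optimal tests," *Ann. Statist.*, vol. 5, 1977.

[6] A. Lapidoth and C. Pfister, "Testing against independence and a Rényi information measure," arXiv:1805.11059, 2018.

[7] T. Inglot and T. Ledwina, "Asymptotic optimality of data-driven Neyman's tests for uniformity," *Ann. Statist.*, vol. 24, 1996.

[8] R. H. Farrell, "Asymptotic behavior of expected sample size in certain one sided tests," *Ann. Math. Statist.*, vol. 35, 1964.

[9] A. Balsubramani and A. Ramdas, "Sequential nonparametric testing with the law of the iterated logarithm," in *Proc. UAI*, 2016.

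[10] A. Podkopaev, P. Blöbaum, S. P. Kasiviswanathan, and A. Ramdas, "Sequential kernelized independence testing," in *Proc. ICML*, 2023.

[11] A. Henzi and M. Law, "A rank-based sequential test of independence," arXiv:2305.13818, version of January 2024.

[12] A. Ramdas, "A complete characterization of sequential testability and change detectability in i.i.d. models," arXiv:2609.05752, 2026.

[13] E. J. Hannan and B. G. Quinn, "The determination of the order of an autoregression," *J. Roy. Statist. Soc. B*, vol. 41, 1979.

[14] R. van Handel, "On the minimal penalty for Markov order estimation," *Probab. Theory Related Fields*, vol. 150, 2011.

[15] L. Schmitt, F. Girardi, and L. Burri, "Tumula information and doubly minimized Petz Rényi lautum information," arXiv:2603.17005, 2026.

[16] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: A survey of some recent advances," *ESAIM Probab. Stat.*, vol. 9, 2005.

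[17] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[18] P. Erdős, "On the law of the iterated logarithm," *Ann. of Math.*, vol. 43, 1942.

[19] L. Rüschendorf, "On the distributional transform, Sklar's theorem, and the empirical copula process," *J. Statist. Plann. Inference*, vol. 139, 2009.

[20] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[21] I. Csiszár, "Sanov property, generalized I-projection and a conditional limit theorem," *Ann. Probab.*, vol. 12, 1984.

[22] J. W. Tukey, "Non-parametric estimation II. Statistically equivalent blocks and tolerance regions—the continuous case," *Ann. Math. Statist.*, vol. 18, 1947.
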